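\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\varc}{c^{\mathrm{var}}}
\newcommand{\invc}{c^{\mathrm{inv}}}
\newcommand{\boxv}{\mathrm{val}_{\mathcal{B}}}
\newcommand{\robv}{\mathrm{val}_{\mathrm{R}}}

\begin{document}

\title[The Price of Anarchy under Uncertain Cost]
{The Price of Anarchy under Uncertain Cost:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This note concerns markets with fixed demand in which every producer plans
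for its own worst-case cost. Biefel, Liers, Rolfes, Schewe and Z\"ottl showed
that the price of anarchy of such a market is $1/\tau(\U)$, where $\tau(\U)$
is the highest level that all coordinates of the uncertainty set $\U$ can
reach simultaneously. Their proof dualizes four linear programs and analyzes
an optimal basic solution of a fifth. We give a short proof that invokes no
duality, separation or minimax theorem. The upper bound follows by evaluating
the cost in one scenario. For sharpness, we choose the scenario with the least
squared shortfall below a given level and split the demand in proportion to
the shortfalls. The argument applies directly to compact convex uncertainty
sets and also yields the sharp bound for limited cost deviations.
\end{abstract}

\maketitle

\section{Introduction}

When costs are known, competition among price-taking producers serves a given
demand at minimum total cost. This can fail when costs are uncertain and are
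treated by robust optimization (\cite{BenTal2009}). Each producer then expects
its own highest cost, although these highest costs may never occur together.
A central planner can exploit this by spreading production over several
producers.

\cite{Biefel2022} determine the resulting loss for peak load pricing with
fixed demand. Let $E_R$ and $C_R$ be the worst-case total costs of the market
and of the planner. Their main result, Theorem~4.2, states that
\[
  C_R\le E_R\le \frac{1}{\tau(\U)}\,C_R
\]
and that the factor is sharp. Their proof establishes sharpness for each
prescribed polyhedral uncertainty set $\U$. The upper bound comes from a
statement on robust linear programs, their Theorem~3.1, and their Theorem~4.5
refines the factor when cost deviations are limited.

In this note we prove all three theorems from first principles. The original
argument works throughout with an inequality description of $\U$. It uses
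three dualizations for the upper bound. For sharpness, which is the longer
part, it dualizes once more, takes an optimal basic solution of the program
defining $\tau(\U)$, and builds a production plan from a conic combination of
the active constraints. We keep the market instances of \cite{Biefel2022} but
read the plan off the gradient of a sum of squares. The only facts needed are
that a continuous function attains its extrema on a compact set, and that a
derivative in a feasible direction is nonnegative at a minimizer.
Table~\ref{tab:overview} compares the two proofs.

We next relate the two ingredients to earlier work. Comparison with a single
scenario is the standard way to analyze the element-wise worst-case heuristic
in robust combinatorial optimization; see \cite{Aissi2009} and
\cite{Goerigk2018}. \cite{Fairbrother2024} give a general version for pairs of
uncertainty sets, restated as Theorem~1.1 in \cite{Fairbrother2026}. The upper
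bound is a special case of that principle, and our one-line proof of it is the
usual one. \cite{Bertsimas2023} use related scaling factors to compare coupled
with constraint-wise uncertainty.

For sharpness of the market bound with a prescribed uncertainty set, the only
earlier proof we know is that of \cite{Biefel2022}. The fact behind it,
Lemma~\ref{lem:shares} below, is a form of the minimax theorem. Quoting that
theorem or a separation theorem would merely move the work elsewhere, so we
prove the lemma directly. The proof is a nearest-point argument of the kind
used by \cite{vNM1944}. Weights proportional to positive parts are familiar
from the approachability theory of \cite{Blackwell1956} and the regret
matching of \cite{Hart2000}. Neither ingredient is therefore new in itself.
Our contribution is to show that these few lines replace all the linear
programming in the original proof.

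\begin{table}[ht]
\caption{Overview of the two proofs}\label{tab:overview}
\small
\begin{tabular}{|l|l|l|}
\hline
 & \cite{Biefel2022} & This note\\
\hline
Upper bound & three dualizations & one chain of inequalities\\
\hline
Sharpness & dualization, basic solution, & one derivative\\
 & cone of active constraints & \\
\hline
Non-polyhedral sets & polyhedral approximation & no additional step\\
 & (for the upper bound) & \\
\hline
Limited deviations & proof sketch & complete proof\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:nominal} recalls the market model and fixes notation.
Section~\ref{sec:robust} contains the two auxiliary results, which
Section~\ref{sec:fixed} applies to the robust market.
Section~\ref{sec:conclusion} concludes.

\section{Nominal Peak Load Pricing}\label{sec:nominal}

Producers $i=1,\dots,N$ serve demands $d_t\ge0$ in periods $t=1,\dots,T$.
Producer~$i$ has unit investment cost $\invc_i\ge0$ and unit variable cost
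$\varc_i\ge0$. Given prices $\pi_t$, it chooses a capacity $y_i$ and outputs
$0\le x_{i,t}\le y_i$ so as to maximize the profit
\[
  \sum_{t}(\pi_t-\varc_i)\,x_{i,t}-\invc_i y_i .
\]
A \emph{plan} is an element $z=(x,y)$ of
\begin{equation}\label{eq:plans}
  \X=\Big\{(x,y)\colon 0\le x_{i,t}\le y_i \text{ for all } i,t,\quad
  \sum_{i}x_{i,t}=d_t \text{ for all } t\Big\}.
\end{equation}
An \emph{equilibrium} consists of prices and a plan in which every producer
maximizes its profit.

For any plan, the profits add up to $\sum_t\pi_td_t$ minus the total cost.
Hence every equilibrium plan minimizes the total cost over $\X$. The converse
is classical, but we do not need it: our upper bounds hold for all cost
minimizers, and our examples come with explicit prices.

\subsection*{Notation}
We write $e$ for the all-ones vector and $r_+=\max\{r,0\}$. Vectors are
compared entrywise. A set $\Cc\subseteq[0,1]^n$ is \emph{admissible} if it is
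compact and convex and each coordinate takes the value $1$ somewhere on $\Cc$.
This includes the uncertainty sets in the three theorems cited above. Put
\[
  \tau(\Cc)=\max_{u\in\Cc}\ \min_{1\le i\le n}u_i .
\]
Averaging $n$ points of $\Cc$, the $i$th of which has $i$th coordinate $1$,
shows that $1/n\le\tau(\Cc)\le1$.

\section{Robust Linear Optimization}\label{sec:robust}

In this section, $\X\subseteq\R^{n+k}_{\ge0}$ is an arbitrary set and
$\U\subseteq[0,1]^n$ is admissible. Given $c,\lambda\in\R^n_{\ge0}$ and
$h\in\R^k_{\ge0}$, the cost of $z=(x,y)\in\X$ in scenario $u$ is
\[
  f(z;u)=\sum_{j=1}^n(c_j+\lambda_ju_j)\,x_j+h^\top y .
\]
Let $z^*$ minimize $f(\,\cdot\,;e)$ over $\X$. Thus $z^*$ is a robust optimum
for the box $[0,1]^n$. We compare its worst-case cost over $\U$ with the best
possible one:
\[
  \boxv=\max_{u\in\U}f(z^*;u),\qquad
  \robv=\inf_{z\in\X}\ \max_{u\in\U}f(z;u).
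\]

\begin{theorem}\label{thm:box}
We have $\robv\le\boxv\le\robv/\tau(\U)$.
\end{theorem}

\begin{proof}
The first inequality holds because $z^*\in\X$. Write $\tau=\tau(\U)$ and choose
$u^*\in\U$ with $u^*\ge\tau e$. For every $z\in\X$,
\begin{equation}\label{eq:chain}
  \tau\,\boxv\le\tau f(z^*;e)\le\tau f(z;e)\le f(z;u^*)
  \le\max_{u\in\U}f(z;u).
\end{equation}
The first step uses $\U\subseteq[0,1]^n$, the second the choice of $z^*$, and
the third $\tau(c_j+\lambda_j)\le c_j+\lambda_ju^*_j$ and $\tau h\le h$.
Now take the infimum over $z$.
\end{proof}

No scenario reaches a level $s>\tau(\U)$ in all coordinates. For sharpness we
need one weighted average of the coordinates that is at most $s$ in all
scenarios.

\begin{lemma}\label{lem:shares}
Let $\Cc\subseteq[0,1]^n$ be admissible and let $s>\tau(\Cc)$. Then there is a
vector $q\ge0$ with $e^\top q=1$ and $q^\top u\le s$ for all $u\in\Cc$.
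\end{lemma}

\begin{proof}
Let $v$ minimize the continuously differentiable function
$\varphi(u)=\sum_i(s-u_i)_+^2$ over $\Cc$, and let $w_i=(s-v_i)_+$ be its
shortfalls. Then $\nabla\varphi(v)=-2w$, and $w\ne0$ because
$\min_iv_i\le\tau(\Cc)<s$. For $u\in\Cc$, the segment from $v$ to $u$ lies
in $\Cc$, so the directional derivative $-2w^\top(u-v)$ is nonnegative. Since
$w_i>0$ only where $v_i<s$, we obtain
\[
  w^\top u\le w^\top v\le s\,e^\top w .
\]
Take $q=w/(e^\top w)$.
\end{proof}

\section{Robust Peak Load Pricing with Fixed Demand}\label{sec:fixed}

We return to the plans \eqref{eq:plans}. The variable cost of producer $i$ in
period $t$ is now $\varc_i+a_iu_{i,t}$ with $a_i\ge0$. The scenario $u$ ranges
over $\U=\prod_{t=1}^T\U'$, where $\U'\subseteq[0,1]^N$ is admissible. Since
the periods can be chosen independently, $\U$ is admissible and
$\tau(\U)=\tau(\U')$. The total cost of a plan is
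\[
  f(z;u)=\sum_{i}\Big(\invc_iy_i+\sum_{t}(\varc_i+a_iu_{i,t})\,x_{i,t}\Big).
\]

A robust producer maximizes its worst-case profit, so it acts like a nominal
producer with variable cost $\varc_i+a_i$. By Section~\ref{sec:nominal}, every
equilibrium plan minimizes $f(\,\cdot\,;e)$ over $\X$. We call any such
minimizer $z^*$ a \emph{market outcome} and, as in \cite{Biefel2022}, define
\[
  E_R=\max_{u\in\U}f(z^*;u),\qquad
  C_R=\min_{z\in\X}\ \max_{u\in\U}f(z;u).
\]
The minima over $\X$ exist, because it suffices to consider the compact set of
plans with $y_i\le\max_td_t$ for all $i$. An \emph{instance} for a given $\U$
is a choice of $\invc$, $\varc$, $a$ and $d$.

\begin{theorem}\label{thm:main}
In every instance, every market outcome satisfies
\[
  C_R\le E_R\le\frac{1}{\tau(\U)}\,C_R .
\]
Conversely, for every $\U$ as above and every $\delta\in[0,1)$, some instance
has an equilibrium with
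\[
  E_R\ge\frac{1-\delta}{\tau(\U)}\,C_R>0 .
\]
If $\delta>0$, this holds for all market outcomes of that instance.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:box} with $n=NT$ and $k=N$.

For the second, let $\invc=\varc=0$, let $d_t=1$ for all $t$, and let
$a=(1-\delta,1,\dots,1)$. At the prices $\pi_t=1-\delta$, the worst-case profit
per unit is $0$ for producer~$1$ and $-\delta$ for the others. So it is an
equilibrium for producer~$1$ to serve all demand. If $\delta>0$, then
producer~$1$ is strictly cheapest under $f(\,\cdot\,;e)$ and serves all demand
in every market outcome. Some scenario has $u_{1,t}=1$ for all $t$, and hence
$E_R=T(1-\delta)$.

Now let $s>\tau(\U)$ and take $q$ from Lemma~\ref{lem:shares} for $\Cc=\U'$.
In every scenario, the plan $x_{i,t}=y_i=q_i$ costs at most
$\sum_t\sum_iq_iu_{i,t}\le Ts$. Thus $C_R\le Ts$ for all $s>\tau(\U)$, that is,
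$C_R\le T\tau(\U)$. Finally, $C_R\ge\tau(\U)E_R>0$ by the first claim.
\end{proof}

\begin{remark}
The case $\delta=0$ shows that the factor $1/\tau(\U)$ is attained. If
$\tau(\U)<1$ and $C_R>0$, it cannot be attained by all market outcomes of one
instance. Indeed, if $\tau(\U)E_R=C_R$, then \eqref{eq:chain} holds with
equality throughout for an optimal plan $z$ of the planner. This $z$ is
therefore also a market outcome, and its worst-case cost is $C_R$.
\end{remark}

The same proof covers deviations that are limited relative to the nominal
costs.

\begin{theorem}\label{thm:limited}
Let $\rho>0$. If $a_i\le\rho\,\varc_i$ for all $i$, then every market outcome
satisfies
\[
  E_R\le\frac{1+\rho}{1+\rho\,\tau(\U)}\,C_R .
\]
For every $\U$ as above and every $\delta\in[0,1)$, some such instance has an
equilibrium with
\[
  E_R\ge\frac{1+\rho(1-\delta)}{1+\rho\,\tau(\U)}\,C_R>0 .
\]
If $\delta>0$, this holds for all market outcomes of that instance.
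\end{theorem}

\begin{proof}
Put $\tau=\tau(\U)$ and $\gamma=(1+\rho\tau)/(1+\rho)$. Then $0<\gamma\le1$ and
\[
  (\varc_i+\tau a_i)-\gamma\,(\varc_i+a_i)
  =\frac{(1-\tau)(\rho\,\varc_i-a_i)}{1+\rho}\ge0 .
\]
Hence $\gamma f(z;e)\le f(z;u^*)$ whenever $u^*\ge\tau e$. The chain
\eqref{eq:chain} therefore holds with the factor $\gamma$ in place of $\tau$,
and $\gamma E_R\le C_R$.

For sharpness, take the instance from the proof of Theorem~\ref{thm:main},
multiply $a$ by $\rho$, and set $\varc_i=1$ for all $i$. This replaces the cost
$f$ of every plan by $T+\rho f$. The market outcomes are unchanged, and the
prices $\pi_t=1+\rho(1-\delta)$ support the same equilibrium plan. We obtain
$E_R=T(1+\rho(1-\delta))$ and $T\le C_R\le T(1+\rho\tau)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the sharp price of anarchy of \cite{Biefel2022} from two choices of
scenario. A scenario whose smallest coordinate is largest bounds the planner's
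cost from below. A scenario with least squared shortfall supplies production
shares that come arbitrarily close to this bound in the extremal instance.
Neither step uses an inequality description of the uncertainty set, so
polytopes and general compact convex sets are handled by the same proof.

\begin{thebibliography}{99}

\bibitem[Aissi et~al.(2009)]{Aissi2009}
H.~Aissi, C.~Bazgan, and D.~Vanderpooten.
Min-max and min-max regret versions of combinatorial optimization problems:
A survey.
\emph{European Journal of Operational Research}, 197(2):427--438, 2009.

\bibitem[Ben-Tal et~al.(2009)]{BenTal2009}
A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski.
\emph{Robust Optimization}.
Princeton University Press, 2009.

\bibitem[Bertsimas et~al.(2023)]{Bertsimas2023}
D.~Bertsimas, L.~Na, B.~Stellato, and I.~Wang.
The benefit of uncertainty coupling in robust and adaptive robust optimization.
arXiv:2302.10369, 2023.

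\bibitem[Biefel et~al.(2022)]{Biefel2022}
C.~Biefel, F.~Liers, J.~Rolfes, L.~Schewe, and G.~Z\"ottl.
Robust market equilibria under uncertain cost.
\emph{European Journal of Operational Research}, 302(3):1230--1241, 2022.
Theorem numbers refer to arXiv:2108.09139.

\bibitem[Blackwell(1956)]{Blackwell1956}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Fairbrother et~al.(2024)]{Fairbrother2024}
J.~Fairbrother, M.~Goerigk, and M.~Khosravi.
Problem-driven scenario reduction and scenario approximation for robust
optimization.
arXiv:2410.08863, 2024.

\bibitem[Fairbrother et~al.(2026)]{Fairbrother2026}
J.~Fairbrother, M.~Goerigk, and Q.~Zeng.
Constructing data-driven budgeted uncertainty sets for robust optimization.
arXiv:2610.37537, 2026.

\bibitem[Goerigk(2018)]{Goerigk2018}
M.~Goerigk.
Constructing representative scenarios to approximate robust combinatorial
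optimization problems.
arXiv:1802.09792, 2018.

\bibitem[Hart and Mas-Colell(2000)]{Hart2000}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[von Neumann and Morgenstern(1944)]{vNM1944}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\end{thebibliography}

\end{document}
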